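\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dom}{dom}

\title{Level algorithms with near-optimal complexity for pseudomonotone mixed variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a variational inequality in $\R^m$ with a Lipschitz pseudomonotone operator $F$ and an arbitrary convex term $g$ of bounded domain can be solved with polynomially many evaluations of $F$. No compatibility between $F$ and $g$ is assumed. Such a problem need not have a Minty solution, and the usual golden ratio iteration can fail on it even when $F$ is strongly pseudomonotone. We give two algorithms that control the value of $g$. The first is a golden ratio algorithm whose proximal stepsize keeps the iterates below a rising level. It needs only quasimonotonicity. The second bisects on the level. Up to logarithmic factors, it reaches residual $\eps$ with $\min\{m,(LD/\eps)^2\}$ evaluations, where $L$ is the Lipschitz constant and $D$ is the diameter of the domain. The count becomes $\min\{m,(L/\mu)^2\}$ if $g$ is $\mu$-strongly convex, and $L/\gamma$ if $F$ is $\gamma$-strongly pseudomonotone. A lower bound for all randomized algorithms shows that the first two counts are optimal up to logarithmic factors.
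\end{abstract}

\section{Introduction}

The subject of this paper is the \emph{mixed variational inequality problem}
\[
\text{find } x^*\in\dom g \text{ such that } \ip{Fx^*}{x-x^*}+g(x)-g(x^*)\ge0\quad\forall x\in\R^m. \tag{VIP}
\]
Here $g:\R^m\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, $X$ is the closure of $\dom g$, and $F:X\to\R^m$ is $L$-Lipschitz. The problem is equivalent to $0\in Fx^*+\partial g(x^*)$. We call $x$ an \emph{$\eps$-solution} if
\[
\res_g(x):=\inf\{\|v\|:\ v\in Fx+\partial g(x)\}\le\eps .
\]
Our concern is the case in which $F$ is pseudomonotone in the sense of Karamardian \cite{Kar}, that is, $\ip{Fx}{y-x}\ge0$ implies $\ip{Fy}{y-x}\ge0$.

If $g=\delta_C$ is the indicator of a closed convex set of diameter $D$, the extragradient method finds an $\eps$-solution with $O((LD/\eps)^2)$ evaluations of $F$ \cite{DL}. Two basic models require other functions $g$. The first is the composite problem $\min f+g$, where $f$ is smooth and pseudoconvex, as in fractional programming, and $g$ is a regularizer. Its stationary points solve (VIP) with $F=\nabla f$. The second is the subproblem of the Tikhonov and proximal point methods for a pseudomonotone variational inequality, where $g=\delta_C+\frac\mu2\|\cdot-z\|^2$. Already in this model the regularized operator need not be pseudomonotone \cite{TYY}.

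The standard convergence proofs for (VIP) use a \emph{Minty solution}, that is, a point $x^*$ with
\begin{equation}\label{minty}
\ip{Fx}{x-x^*}+g(x)-g(x^*)\ge0\quad\forall x\in X.
\end{equation}
Every solution has this property if $F$ is monotone, or if $F$ is pseudomonotone and $g$ is an indicator. Malitsky's golden ratio algorithm is analyzed under monotonicity or under \eqref{minty} \cite[Theorems 2 and 6]{Mal}. The recent adaptive methods in \cite{OTL,STV} assume monotonicity. The ellipsoid methods in \cite{AFSZ,SFJ} have complexity polynomial in $m$ and $\log(1/\eps)$, but to guarantee an approximate solution they need a Minty solution or a quantitative relaxation of one.

Hieu, Cho and Xiao \cite{HCX} set a more ambitious goal: to solve (VIP) for every convex $g$, with pseudomonotonicity imposed on $F$ alone. They proposed golden ratio algorithms with diminishing and with self-adaptive stepsizes. One step of their proofs uses monotonicity, however, and Example \ref{ex1} below shows that their convergence theorems fail for general $g$. We know of no earlier method that solves this class of problems with polynomially many evaluations of $F$.

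We prove that the goal can be reached, and we determine its cost. Suppose that $X$ has diameter at most $D$ and, as in \cite{HCX}, that $F$ is pseudomonotone and Lipschitz on $\R^m$. Up to logarithmic factors, the numbers of evaluations of $F$ are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Additional assumption & Sufficient (Theorem \ref{main}) & Necessary (Theorem \ref{lower})\\
\hline
none & $\min\{m,(LD/\eps)^2\}$ & $\min\{m,(LD/\eps)^2\}$\\
$g$ is $\mu$-strongly convex, $\mu\le L$ & $\min\{m,(L/\mu)^2\}$ & the same, if $\eps<\mu D/4$\\
$F$ is $\gamma$-strongly pseudomonotone & $\min\{m,L/\gamma\}$ & \\
\hline
\end{tabular}
\end{center}
Thus the extragradient bound for indicators extends to every convex term, at a logarithmic price. If $F$ is only quasimonotone, and only on $X$, we still obtain a dimension-free bound of order $\eps^{-4}$ (Theorem \ref{graal}). Throughout, we count evaluations of $F$. Auxiliary computations that involve only $g$ and known vectors are taken to be exact.

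The idea is that pseudomonotonicity, although destroyed by adding $\partial g$, survives restriction to a level set $\{g\le t\}$. We therefore search for the right value of $t$. The main difficulty is that a point with small residual on a level set can be far from all true solutions on that set. Lemma \ref{cont} identifies the approximate solutions from which the search can safely continue.

Several ingredients come from earlier work. Paths of solutions over expanding sets go back to Eaves \cite{Eav}. Root finding on a level is used in convex optimization \cite{ABDFR}, and bisection along a path of easy problems is used for rank-one games \cite{AGMSS}. Lemma \ref{energy} is a version of Malitsky's energy estimate \cite{Mal}. The searches in Section \ref{sec3} use the classical method of centers of gravity (see \cite{NY}) and the ball step of Richt\'arik, Gruntkowska and Li \cite{RGL}.

Section \ref{sec2} presents the golden ratio algorithm with a level stepsize rule. Section \ref{sec3} presents the bisection algorithm and the main upper bounds. Section \ref{sec4} contains the counterexample and the lower bound.

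\section{A golden ratio algorithm with a level stepsize rule}\label{sec2}

We write $\varphi=\frac{1+\sqrt5}2$, and $B(x,r)$ denotes a closed ball. Two conditions are in force throughout Sections \ref{sec2} and \ref{sec3}:

\smallskip
(BD) $X$ has diameter at most $D$;

(LC) $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in X$.
\smallskip

Fix $0<\eps\le LD$. If $g$ is known to be $\mu$-strongly convex with $\frac{\eps}{2D}\le\mu\le L$, put $h=g$. Otherwise choose $z\in X$ and put $\mu=\frac\eps{2D}$ and $h=g+\frac\mu2\|\cdot-z\|^2$. In both cases $h$ is $\mu$-strongly convex, and
\begin{equation}\label{reg}
\res_h(x)\le\eps/2\quad\Longrightarrow\quad\res_g(x)\le\eps .
\end{equation}
Let $p_0$ be the minimizer of $h$, and subtract a constant so that $h(p_0)=0$. Set
\[
\kappa=\frac L\mu\in\Big[1,\frac{2LD}\eps\Big],\qquad M=\|Fp_0\|+LD,\qquad r=\frac{\eps}{104L},\qquad \eta=\frac{\mu r^2}4 .
\]
Then $\|F\|\le M$ on $X$. For $t\ge0$, let
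\[
C_t=\{x:h(x)\le t\},\qquad h_t=h+\delta_{C_t}.
\]
We call a function $f$ \emph{admissible} if it is proper, convex and lower semicontinuous, with $\dom f\subset X$. For such $f$ we write $T_fx=\prox_{f/L}(x-Fx/L)$.

The first algorithm uses a fixed stepsize for $F$ and a separate, variable stepsize for $h$.

\begin{algorithm}[Golden ratio algorithm with a level stepsize rule]\label{alg1}\ \\
\textbf{Initialization:} Set $u_0=p_0$, $\lambda=\frac1{2L}$ and $N=\lceil70\kappa\rceil$.\\
\textbf{Iterative Steps:} Stage $k=0,1,\dots$ starts from $u_k$.
\begin{enumerate}
\item If $\|T_hu_k-u_k\|\le7r$, return $T_hu_k$.
\item Set $t=(k+1)\eta$ and $x_0=\bar x_0=u_k$. For $n=0,\dots,N-1$, compute
\[
\begin{cases}
\sigma_n=\min\{\sigma\ge\lambda:\ h(\prox_{\sigma h}(\bar x_n-\lambda Fx_n))\le t\},\\
x_{n+1}=\prox_{\sigma_nh}(\bar x_n-\lambda Fx_n),\\
\bar x_{n+1}=\big((\varphi-1)x_{n+1}+\bar x_n\big)/\varphi,
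\end{cases}
\]
and return $x_{n+1}$ as soon as $h(x_{n+1})<t$.
\item Set $u_{k+1}=\bar x_N$.
\end{enumerate}
\end{algorithm}

The stepsize $\sigma_n$ exists. Indeed, for $w=\bar x_n-\lambda Fx_n$, the function $\sigma\mapsto h(\prox_{\sigma h}w)$ is continuous on $(0,\infty)$ and is at most $\|w-p_0\|^2/(2\sigma)$. Continuity also shows that $\sigma_n=\lambda$ or $h(x_{n+1})=t$. Hence, for $y\in C_t$,
\[
\ip{w-x_{n+1}}{y-x_{n+1}}\le\sigma_n\big(h(y)-h(x_{n+1})\big)\le\lambda\big(h(y)-h(x_{n+1})\big).
\]
So Step 2 is the golden ratio iteration
\begin{equation}\label{GR}
x_{n+1}=\prox_{\lambda f}(\bar x_n-\lambda Fx_n),\qquad \bar x_{n+1}=\frac{(\varphi-1)x_{n+1}+\bar x_n}{\varphi},\qquad \lambda=\frac1{2L},
\end{equation}
with $f=h_t$.

For the convergence of Algorithm \ref{alg1} we assume only quasimonotonicity:

\smallskip
(QM) $\ip{Fx}{y-x}>0\ \Longrightarrow\ \ip{Fy}{y-x}\ge0$ for all $x,y\in X$.
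\smallskip

If $h(x)<t$, every segment from $x$ to a point of $\dom h$ has an initial piece in $C_t$. Therefore
\begin{equation}\label{inactive}
h(x)<t\quad\Longrightarrow\quad\partial h_t(x)=\partial h(x).
\end{equation}
We call $p$ a \emph{$t$-point} if $h(p)=t$ and $0\in Fp+\partial h_t(p)$. Since $C_0=\{p_0\}$, the point $p_0$ is a $0$-point. By strong convexity, a $t$-point satisfies
\begin{equation}\label{growth}
\ip{Fp}{y-p}\ge t-h(y)+\frac\mu2\|y-p\|^2\ge\frac\mu2\|y-p\|^2\quad\forall y\in C_t.
\end{equation}
Taking $y=p_0$ shows that there is no $t$-point for $t>MD$.

We need three lemmas. The first collects standard facts.

\begin{lemma}\label{basic}
Let $f$ be admissible and $x,y\in X$. Then:
\begin{enumerate}
\item[\rm(i)] $F+\partial f$ has a zero;
\item[\rm(ii)] $\res_f(T_fx)\le2L\|T_fx-x\|$;
\item[\rm(iii)] $\|T_fx-x\|\le3\|x-y\|+\res_f(y)/L$.
\end{enumerate}
\end{lemma}

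\begin{proof}
Brouwer's theorem gives a fixed point of $T_f:X\to X$, which proves (i). Part (ii) follows from $L(x-T_fx)-Fx\in\partial f(T_fx)$ and (LC). If $v\in Fy+\partial f(y)$, then $y=\prox_{f/L}(y-Fy/L+v/L)$. The proximal map is nonexpansive, so $\|T_fx-y\|\le2\|x-y\|+\|v\|/L$. This gives (iii).
\end{proof}

The second lemma is the basis of both algorithms. An accurate solution at one level can be continued to an exact solution at a higher level, unless it is already close to an approximate solution of the unrestricted problem.

\begin{lemma}\label{cont}
Assume {\rm(QM)}. Let $0\le a\le b\le a+\eta$, and let $u\in C_a$ satisfy $\res_{h_a}(u)<\mu r/4$. Then $B(u,r)$ contains a $b$-point or a point $y$ with $\res_h(y)\le Lr$.
\end{lemma}

\begin{proof}
If $h(u)<a$, then $y=u$ works by \eqref{inactive}. So let $h(u)=a$, and choose $v\in Fu+\partial h_a(u)$ with $\|v\|<\mu r/4$.

Apply Lemma \ref{basic}(i) to $h_b+\delta_{B(u,r)}$. The sum rule for subdifferentials holds because $u\in\dom h_b$ is interior to the ball. We obtain $y\in C_b\cap B(u,r)$ and $\nu\ge0$ such that
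\begin{equation}\label{kkt}
-Fy-\nu(y-u)\in\partial h_b(y),\qquad \nu\,(r-\|y-u\|)=0.
\end{equation}
If $\nu=0$, then either $y$ is a $b$-point, or $h(y)<b$ and $\res_h(y)=0$. It remains to treat $\nu>0$, where $\|y-u\|=r$.

Put $\Delta=a-h(y)+\mu r^2/2$. Since $h(y)\le a+\eta$, we have $\Delta\ge\mu r^2/4$. For $0<\theta\le\frac12$, strong convexity gives
\[
h(u+\theta(y-u))\le a-\theta\Delta+\theta^2\mu r^2/2\le a .
\]
We may thus test $v-Fu\in\partial h_a(u)$ at $u+\theta(y-u)$. Dividing by $\theta$ and letting $\theta\to0$ gives $\ip{Fu-v}{y-u}\ge\Delta$. Consequently,
\begin{equation}\label{pos}
\ip{Fu}{y-u}>\Delta-\mu r^2/4\ge\max\{0,\ a-h(y)\}.
\end{equation}
By (QM), $\ip{Fy}{y-u}\ge0$. Testing \eqref{kkt} at $u$ gives
\begin{equation}\label{test}
a-h(y)\ge\ip{Fy}{y-u}+\nu r^2>0 .
\end{equation}
Hence $h(y)<b$, and \eqref{inactive} and \eqref{kkt} yield $\res_h(y)\le\nu r$. Finally, (LC) and \eqref{pos} give $\ip{Fy}{y-u}\ge a-h(y)-Lr^2$. Inserting this in \eqref{test} shows that $\nu\le L$.
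\end{proof}

\begin{lemma}\label{energy}
Let $f$ be admissible and let $p$ be a zero of $F+\partial f$. Run \eqref{GR} from $x_0=\bar x_0\in X$. For $n\ge1$, put
\[
E_n=\varphi^2\|\bar x_n-p\|^2+\tfrac34\|x_n-x_{n-1}\|^2,\qquad \Psi_n=\ip{Fx_n}{x_n-p}+f(x_n)-f(p).
\]
Then $E_1\le11\|x_0-p\|^2$, and for each $n\ge1$:
\begin{enumerate}
\item[\rm(a)] if $f$ is $\mu$-strongly convex and $\Psi_n\ge0$, then $E_{n+1}\le(1-\frac1{24\kappa})E_n$;
\item[\rm(b)] if $\Psi_n\ge\gamma\|x_n-p\|^2$ with $0<\gamma\le L$, then $E_{n+1}\le(1-\frac\gamma{6L})E_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $p=\prox_{\lambda f}(p-\lambda Fp)$, both $x_1$ and $\bar x_1$ lie within $\frac32\|x_0-p\|$ of $p$. Also $\|x_1-x_0\|\le\frac52\|x_0-p\|$. This gives the bound on $E_1$.

Let $\mu_f=\mu$ in case (a) and $\mu_f=0$ in case (b). The optimality conditions for $x_{n+1}$ and $x_n$, with $x_n-\bar x_{n-1}=\varphi(x_n-\bar x_n)$, give
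\begin{align*}
\ip{x_{n+1}-\bar x_n+\lambda Fx_n}{p-x_{n+1}}&\ge\lambda\big(f(x_{n+1})-f(p)\big)+\tfrac{\lambda\mu_f}2\|x_{n+1}-p\|^2,\\
\ip{\varphi(x_n-\bar x_n)+\lambda Fx_{n-1}}{x_{n+1}-x_n}&\ge\lambda\big(f(x_n)-f(x_{n+1})\big).
\end{align*}
Adding, multiplying by two and expanding the inner products, we find
\begin{align*}
2\lambda\Psi_n+\lambda\mu_f\|x_{n+1}-p\|^2\le{}&\|\bar x_n-p\|^2-\|x_{n+1}-p\|^2+(\varphi-1)\|x_{n+1}-\bar x_n\|^2\\
&-\varphi\|x_n-\bar x_n\|^2-\varphi\|x_{n+1}-x_n\|^2\\
&+2\lambda\ip{Fx_n-Fx_{n-1}}{x_n-x_{n+1}}.
\end{align*}
The last term is at most $\frac12\|x_n-x_{n-1}\|^2+\frac12\|x_{n+1}-x_n\|^2$. From $x_{n+1}=\varphi^2\bar x_{n+1}-\varphi\bar x_n$ we have
\[
\|x_{n+1}-p\|^2=\varphi^2\|\bar x_{n+1}-p\|^2-\varphi\|\bar x_n-p\|^2+(\varphi-1)\|x_{n+1}-\bar x_n\|^2 .
\]
Since $\varphi-\frac54>\frac13$, these relations imply
\begin{align*}
E_n-E_{n+1}\ge{}&\varphi\|x_n-\bar x_n\|^2+\tfrac13\|x_{n+1}-x_n\|^2+\tfrac14\|x_n-x_{n-1}\|^2\\
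&+\tfrac1L\Psi_n+\tfrac{\mu_f}{2L}\|x_{n+1}-p\|^2 .
\end{align*}
In case (a), split $\bar x_n-p$ at $x_n$ and $x_{n+1}$. The right side is then at least $\frac1{9\kappa}\|\bar x_n-p\|^2+\frac14\|x_n-x_{n-1}\|^2\ge\frac1{24\kappa}E_n$. In case (b), split $\bar x_n-p$ at $x_n$. The right side is at least $\frac\gamma{2L}\|\bar x_n-p\|^2+\frac14\|x_n-x_{n-1}\|^2\ge\frac\gamma{6L}E_n$.
\end{proof}

We can now prove the first convergence theorem.

\begin{theorem}\label{graal}
Under {\rm(BD)}, {\rm(LC)} and {\rm(QM)}, Algorithm \ref{alg1} returns an $\eps$-solution of {\rm(VIP)}. It uses $O(\kappa^2LDM/\eps^2)$ evaluations of $F$, and hence $O(L^3D^3M/\eps^4)$ in all cases.
\end{theorem}

\begin{proof}
We show by induction that, if stage $k$ is reached, there is a $k\eta$-point $p_k$ with $\|u_k-p_k\|\le r$. This holds for $k=0$.

If Step 1 stops, Lemma \ref{basic}(ii) gives $\res_h(T_hu_k)\le14Lr\le\eps/2$, and \eqref{reg} applies. Suppose that it does not stop. Then no $y\in B(p_k,r)$ has $\res_h(y)\le Lr$, since Lemma \ref{basic}(iii) would give $\|T_hu_k-u_k\|\le7r$. Lemma \ref{cont}, with $u=p_k$, therefore provides a $t$-point $p\in B(p_k,r)$ for $t=(k+1)\eta$.

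Apply Lemma \ref{energy} with $f=h_t$. As $\|x_0-p\|\le2r$, we have $E_1\le44r^2$. Whenever $h(x_n)=t$, the function values in $\Psi_n$ cancel, and \eqref{growth} and (QM) give
\[
\Psi_n=\ip{Fx_n}{x_n-p}\ge0 .
\]

Suppose that Step 2 returns $x_n$. Then $h(x_j)=t$ for $1\le j<n$, so $E_j\le44r^2$ for $1\le j\le n$. Hence $\|x_n-x_{n-1}\|\le8r$, and $\|\bar x_j-p\|\le\sqrt{44}\,r/\varphi$ for $0\le j\le n$. It follows that
\[
\|x_n-\bar x_{n-1}\|=\varphi^2\|\bar x_n-\bar x_{n-1}\|\le22r .
\]
Since $h(x_n)<t$, we have $2L(\bar x_{n-1}-x_n)-Fx_{n-1}\in\partial h(x_n)$. Thus $\res_h(x_n)\le44Lr+8Lr=\eps/2$, and $x_n$ is an $\eps$-solution.

If Step 2 does not stop, then $N-1\ge69\kappa$ gives $E_N\le44\exp(-69/24)\,r^2\le\varphi^2r^2$. So $\|u_{k+1}-p\|\le r$, which completes the induction.

A $k\eta$-point exists only if $k\le MD/\eta=O(\kappa LDM/\eps^2)$. Each stage uses $O(\kappa)$ evaluations, and the bound follows.
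\end{proof}

\begin{remark}
Condition (BD) can be replaced by coercivity. Suppose that $z\in\dom g$ and $R>0$ are such that $\ip{v}{x-z}\ge0$ whenever $\|x-z\|=R$ and $v\in Fx+\partial g(x)$. For these $x$ and $v$ we have $\|v\|\le\|v+\nu(x-z)\|$ for all $\nu\ge0$. So an $\eps$-solution for $g+\delta_{B(z,R)}$ is an $\eps$-solution for $g$, and all our upper bounds apply with $D=2R$.

Mere existence of a solution is not enough. Take $Fx=(1+\min\{1,\|x-z\|\})e_1$ and $g(x)=-\ip{e_1}{x}$, with an unknown $z\in B(0,4)$. This operator is pseudomonotone and $1$-Lipschitz, and $\res_g(x)=\min\{1,\|x-z\|\}$. Since $F$ is constant outside $B(z,1)$, finding a $\frac12$-solution takes exponentially many evaluations in $m$.
\end{remark}

\section{A bisection algorithm on the level}\label{sec3}

Algorithm \ref{alg1} visits the levels one after another. For pseudomonotone operators we can instead go directly to any level. Put
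\[
\tau=\frac r{25\kappa},\qquad \Lambda=1+\ln\frac M\eps .
\]
A \emph{search at level $t$} is a procedure that produces points $w_0,\dots,w_N\in X$ with the following property:
\begin{equation}\label{search}
\text{if $p$ is a $t$-point, then }\min_j\|w_j-p\|\le\tau .
\end{equation}
Nothing is required when there is no $t$-point.

\begin{algorithm}[Level bisection]\label{alg2}\ \\
\textbf{Initialization:} Set $a=0$, $b=2MD$ and $u=p_0$.\\
\textbf{Iterative Steps:} While $b-a>\eta$, do the following.
\begin{enumerate}
\item Run a search at level $t=(a+b)/2$.
\item If $\|T_{h_t}w_j-w_j\|\le3\tau$ for some $j$, set $a=t$ and $u=T_{h_t}w_j$. Otherwise set $b=t$.
\end{enumerate}
When $b-a\le\eta$, return $T_hu$.
\end{algorithm}

\subsection{The convergence of Algorithm \ref{alg2}}

The levels that carry a $t$-point need not form an interval, and the following proof does not need them to.

\begin{theorem}\label{bisect}
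Under {\rm(BD)}, {\rm(LC)} and {\rm(QM)}, Algorithm \ref{alg2} returns an $\eps$-solution of {\rm(VIP)} after $O(\Lambda)$ searches.
\end{theorem}

\begin{proof}
We claim that, throughout the run,
\begin{equation}\label{inv}
u\in C_a,\qquad \res_{h_a}(u)\le6L\tau<\mu r/4,\qquad\text{and there is no $b$-point.}
\end{equation}
This holds initially. When $a$ and $u$ change, the first two statements follow from Lemma \ref{basic}(ii). If a $t$-point exists, then \eqref{search} and Lemma \ref{basic}(iii) show that the test in Step 2 succeeds. Hence the third statement is preserved when $b$ changes.

The loop ends after $\lceil\log_2(2MD/\eta)\rceil$ passes. This number is $O(\Lambda)$, because $LD\le M$ and $\kappa\le2M/\eps$. At the end, \eqref{inv} and Lemma \ref{cont} give $y\in B(u,r)$ with $\res_h(y)\le Lr$. By Lemma \ref{basic}, $\|T_hu-u\|\le4r$ and $\res_h(T_hu)\le8Lr\le\eps/2$. Now use \eqref{reg}.
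\end{proof}

\subsection{The complexity of Algorithm \ref{alg2}}

We consider three conditions, each of which implies (QM):

\smallskip
(PC) $\ip{Fx}{y-x}\ge0\ \Longrightarrow\ \ip{Fy}{y-x}\ge0$ for all $x,y\in X$;

(PC$^+$) $F$ has an extension to $X+B(0,\frac D{3\kappa})$ that satisfies (LC) and (PC) there;

(SP) $\ip{Fx}{y-x}\ge0\ \Longrightarrow\ \ip{Fy}{y-x}\ge\gamma\|y-x\|^2$ for all $x,y\in X$, where $0<\gamma\le L$.
\smallskip

For $\mu=\frac\eps{2D}$, the radius in (PC$^+$) is only $\frac\eps{6L}$. The extension is used in the proof and is never evaluated. By contraposition, (PC) is equivalent to
\begin{equation}\label{strict}
\ip{Fx}{y-x}>0\quad\Longrightarrow\quad\ip{Fy}{y-x}>0 .
\end{equation}
To each condition we attach a procedure at level $t$.

\medskip\noindent
\textbf{(S1) Centers of gravity.} Put $Q_0=C_t$. Let $w_j$ be the centroid of $Q_j$, taken in its affine hull, and let
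\[
Q_{j+1}=\{y\in Q_j:\ip{Fw_j}{y-w_j}\le0\}.
\]
Take $N=\lceil3m\ln(1/\theta)\rceil$, where $\theta=\frac{\mu\tau^2}{5MD}<1$.

\medskip\noindent
\textbf{(S2) Ball steps with diminishing radii.} Put $w_0=p_0$, $R_j=D(1-\frac1{9\kappa^2})^{j/2}$ and $\rho_j=\frac{R_j}{3\kappa}$. Choose
\[
w_{j+1}\in\arg\min\{\ip{Fw_j}{y}:\ y\in C_t\cap B(w_j,\rho_j)\}.
\]
Take $N=\lceil18\kappa^2\ln(D/\tau)\rceil$.

\medskip\noindent
\textbf{(S3) Golden ratio steps.} Run \eqref{GR} with $f=\delta_{C_t}$ and $x_0=\bar x_0=p_0$, and put $w_j=\bar x_j$. Take $N=1+\lceil\frac{12L}\gamma\ln(3D/\tau)\rceil$.

\medskip
The following is the main result of the paper.

\begin{theorem}\label{main}
Assume {\rm(BD)} and {\rm(LC)}. Algorithm \ref{alg2} returns an $\eps$-solution of {\rm(VIP)} with the following numbers of evaluations of $F$, all at points of $X$:
\begin{enumerate}
\item[\rm(i)] $O(m\Lambda^2)$ under {\rm(PC)}, using {\rm(S1)};
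\item[\rm(ii)] $O(\kappa^2\Lambda^2)$ under {\rm(PC$^+$)}, using {\rm(S2)}, and in particular $O((LD/\eps)^2\Lambda^2)$ for every convex $g$;
\item[\rm(iii)] $O((L/\gamma)\Lambda^2)$ under {\rm(SP)}, using {\rm(S3)}.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
Both $\ln(D/\tau)$ and $\ln(1/\theta)$ are $O(\Lambda)$. Each procedure, together with the test in Step 2, uses $O(N)$ evaluations. By Theorem \ref{bisect}, it suffices to verify \eqref{search}. Let $p$ be a $t$-point.

(i) Suppose that $\|w_j-p\|>\tau$ for all $j\le N$. Let $Q=p+\theta(C_t-p)\subset C_t$. For $q\in Q$, inequality \eqref{growth} and $LD\le M$ give
\begin{align*}
\ip{Fq}{w_j-q}&=\ip{Fp}{w_j-p}+\ip{Fp}{p-q}+\ip{Fq-Fp}{w_j-q}\\
&\ge\tfrac\mu2\tau^2-\theta MD-\theta LD^2>0 .
\end{align*}
By \eqref{strict}, $\ip{Fw_j}{q-w_j}<0$. Thus every $Q_j$ contains $Q$, and every cut is a proper half-space of the affine hull of $C_t$.

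Gr\"unbaum's theorem \cite{Gru} states that a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume. Comparing volumes in the affine hull of $C_t$, we get
\[
\theta^m\le\frac{\operatorname{vol}Q}{\operatorname{vol}C_t}\le(1-1/\mathrm e)^N<\exp(-N/3)\le\theta^m,
\]
a contradiction.

(ii) We prove by induction that $\|w_j-p\|\le R_j$. This holds for $j=0$. Write $w=w_j$, $w^+=w_{j+1}$ and $\rho=\rho_j$. If $\|w^+-p\|\le2\kappa\rho$, then $\|w^+-p\|\le\frac23R_j\le R_{j+1}$.

Otherwise, consider the point $q=p+w-w^+$. It satisfies $\|q-p\|\le\rho\le\frac D{3\kappa}$ and $w-q=w^+-p$. By \eqref{growth} and Lipschitz continuity,
\[
\ip{Fq}{w-q}=\ip{Fq}{w^+-p}\ge\tfrac\mu2\|w^+-p\|^2-L\rho\|w^+-p\|>0 .
\]
Applying \eqref{strict} to $q$ and $w$ gives $\ip{Fw}{w^+-p}>0$.

We finish as in \cite[Lemma C.4]{RGL}. For $0<s\le1$, the point $w^++s(p-w^+)$ lies in $C_t$ and has a smaller value of $\ip{Fw}{\cdot}$ than $w^+$. It must therefore lie outside $B(w,\rho)$. Letting $s\to0$ gives $\|w^+-w\|=\rho$ and $\ip{w^+-w}{p-w^+}\ge0$. Hence
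\[
\|w^+-p\|^2\le\|w-p\|^2-\rho^2\le R_j^2-\rho_j^2=R_{j+1}^2 .
\]
This completes the induction, and $R_N\le D\exp(-N/(18\kappa^2))\le\tau$.

(iii) By \eqref{growth}, $p$ is a zero of $F+\partial\delta_{C_t}$. By \eqref{growth} and (SP), $\Psi_n=\ip{Fx_n}{x_n-p}\ge\gamma\|x_n-p\|^2$ for all $n\ge1$. Lemma \ref{energy}(b) gives
\[
\|w_N-p\|^2\le\frac{11D^2}{\varphi^2}\exp\Big(-\frac{(N-1)\gamma}{6L}\Big)\le\tau^2 .\qedhere
\]
\end{proof}

\begin{remark}
The Lipschitz constant need not be known. Whatever value of $L$ is used, the output $x=T_hu$ comes with the vector $L(u-x)-Fu+Fx\in Fx+\partial h(x)$. One can double the guess and repeat Algorithm \ref{alg2} until this vector has norm at most $\eps/2$.
\end{remark}

\begin{remark}
Run either algorithm with tolerances $\eps_k\to0$. Since $X$ is compact and $\partial g$ has a closed graph, the distance from the outputs to the solution set of (VIP) tends to zero.
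\end{remark}

\section{Two examples}\label{sec4}

The first example shows that small stepsizes cannot take the place of level control. The second gives the lower bound. The coordinates of a point $x$ are denoted by $\xi_i$.

\begin{example}\label{ex1}
On $\R^2$, let
\[
Fx=\psi(x)(Kx+e_1),\qquad K=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad\psi(x)=1-\frac{5(\xi_1+\xi_2)}{1+50\|x\|^2},
\]
and let $g(x)=-\xi_1+\delta_{B(0,2)}(x)$. We have $\frac12\le\psi\le\frac32$ and $\ip{Kx}{x}=\|x\|^2$. So $F$ satisfies (SP) on $\R^2$ with $\gamma=\frac12$. Its derivative is bounded, so it is $L$-Lipschitz for some $L$.

Put $H=F-e_1$. If $Hx=0$, then $\xi_1+\xi_2=0$, hence $\psi(x)=1$ and $x=0$. On the circle $\|x\|=2$ we have $\ip{Hx}{x}=\psi\|x\|^2+(\psi-1)\xi_1\ge1$, so no solution lies there. Thus $0$ is the only solution of (VIP). The derivative
\[
A=H'(0)=\begin{pmatrix}-4&-6\\1&1\end{pmatrix}
\]
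has eigenvalues $-1$ and $-2$. Since $\ip{H(se_1)}{se_1}<0$ for small $s\ne0$, there is no Minty solution.

The iteration of \cite{HCX} reads
\[
\bar x_n=\frac{(\varphi-1)x_n+\bar x_{n-1}}\varphi,\qquad x_{n+1}=P_X(\bar x_n-\lambda_nHx_n),
\]
where $P_X$ is the projection onto $X=B(0,2)$. We claim that there is $\alpha>0$ with the following property: \emph{for every start $x_1=\bar x_0\in X\setminus\{0\}$ and all stepsizes $0<\lambda_n\le\alpha/L$, the iterates stay bounded away from the solution.}

By Lyapunov's theorem, there is a symmetric positive definite $W$ with $WA+A^{T}W=-2I$. Put $V(x)=\ip{Wx}{x}$. Choose $\rho\in(0,1)$ such that $\ip{Wx}{Hx}\le-\frac12\|x\|^2$ on $B(0,\rho)$, and set $\alpha=\min\{\frac18,\frac1{8L\|W\|}\}$.

We first show that $\|x_n-\bar x_n\|\le4\alpha\|\bar x_n\|$ for all $n\ge1$. This is clear for $n=1$. If it holds for $n$, then $\|x_{n+1}-\bar x_n\|\le\lambda_n\|Hx_n\|\le2\alpha\|\bar x_n\|$. The point $\bar x_{n+1}$ lies between $\bar x_n$ and $x_{n+1}$. Therefore
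\[
\|\bar x_{n+1}\|\ge\tfrac12\|\bar x_n\|,\qquad\|x_{n+1}-\bar x_{n+1}\|\le2\alpha\|\bar x_n\|\le4\alpha\|\bar x_{n+1}\|.
\]

If $\|\bar x_n\|\le\rho$, the projection is inactive and $\bar x_{n+1}=\bar x_n-\varphi^{-2}\lambda_nHx_n$. Moreover,
\[
\ip{W\bar x_n}{Hx_n}\le\big(-\tfrac12+4\alpha L\|W\|\big)\|\bar x_n\|^2\le0,
\]
so $V(\bar x_{n+1})\ge V(\bar x_n)$. If $\|\bar x_n\|>\rho$, then $\|\bar x_{n+1}\|>\rho/2$. Hence $\inf_nV(\bar x_n)>0$. The claim follows from $\|x_n\|\ge\frac12\|\bar x_n\|$.

Both stepsize rules of \cite{HCX} are nonincreasing and allow any positive first stepsize. So Theorems 2.4, 3.2 and 3.3 of \cite{HCX} fail for this problem. (We read their conditions (SP) and (PC) in the standard sense; the arXiv text prints them with $F(x)$ and $F(y)$ interchanged.) Theorems \ref{graal} and \ref{main} both apply to this problem.
\end{example}

\begin{example}\label{ex2}
Let $R\ge8$, and suppose that
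\begin{equation}\label{dd}
d=\min\Big\{m-1,\ \Big\lfloor\frac{R^2}{64\ln^2R}\Big\rfloor\Big\}\ge1 .
\end{equation}
Write $x=(\xi_0,\dots,\xi_{m-1})$, and fix signs $s_1,\dots,s_d\in\{-1,1\}$. Define $\beta(\xi)=\xi$ for $\xi\le R$, and $\beta(\xi)=R+1-\exp(R-\xi)$ for $\xi>R$. This function is concave and $C^1$. It satisfies $\beta<2R$ and $\beta'>0$, and $|\beta''|\le\beta'$ away from $R$. Put
\[
c_i(x)=2R\exp(-s_i\xi_i),\qquad S_i=c_1+\dots+c_i,\qquad v_i=\min\{c_i,\ (\beta(\xi_0)-S_{i-1})_+\},
\]
with $S_0=0$. In words, the amount $\beta(\xi_0)_+$ fills the capacities $c_1,c_2,\dots$ in order. In particular, $\sum_iv_i=\min\{S_d,\beta(\xi_0)_+\}$. Define
\[
Gx=-\big(\beta'(\xi_0),\,s_1v_1,\dots,s_dv_d,\,0,\dots,0\big),\qquad Fx=\frac{Gx}{\|Gx\|}.
\]
\end{example}

We use this family in the classical manner of \cite{NY}: one evaluation reveals only a few signs.

\begin{theorem}\label{lower}
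Let $L,D,\mu>0$, with $R=\frac{L}{2\mu}\ge8$ and $d$ as in \eqref{dd}. Let $g=\frac\mu2\|\cdot\|^2+\delta_{B(0,D/2)}$. Consider a randomized algorithm that knows $g$ and makes at most $N$ evaluations of $F$, anywhere in $\R^m$. Suppose that, for every pseudomonotone $L$-Lipschitz $F:\R^m\to\R^m$, it returns with probability at least $\frac12$ a point $x$ with $\res_g(x)<\mu D/4$. Then $N\ge d/4-1$.
\end{theorem}

\begin{proof}
After rescaling $x$ and multiplying $F$ and $g$ by a common positive constant, we may assume that $L=2$ and $D=2R$. Then $\mu=1/R$ and $\mu D/4=\frac12$. We use the operators of Example \ref{ex2}.

\emph{Step 1: $F$ is pseudomonotone.} It suffices to prove this for $G$. The vector $\omega(x)=(v_i/c_i)_{i\le d}$ has the form $(1,\dots,1,\theta,0,\dots,0)$ with $\theta\in[0,1]$. Any two such vectors are comparable coordinatewise. For fixed $\omega\ge0$, the function
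\[
\Phi_\omega(x)=\sum_{i=1}^d\omega_ic_i(x)-\beta(\xi_0)
\]
is convex, and $Gx=\nabla\Phi_\omega(x)$ when $\omega=\omega(x)$. Also, $\Phi_{\omega(x)}(x)=\min\{S_d,\beta(\xi_0)_+\}-\beta(\xi_0)$. This number is nonnegative if $\omega(x)\ne(1,\dots,1)$, and nonpositive if $\omega(x)\ne0$.

Suppose that $\ip{Gx}{x'-x}\ge0$ and $\ip{Gx'}{x'-x}<0$. With $\omega=\omega(x)$ and $\omega'=\omega(x')$, convexity gives
\[
\Phi_\omega(x')\ge\Phi_\omega(x),\qquad\Phi_{\omega'}(x)>\Phi_{\omega'}(x').
\]
Hence $\omega\ne\omega'$. If $\omega\le\omega'$, then $\Phi_\omega(x')<\Phi_{\omega'}(x')\le0\le\Phi_\omega(x)$, which contradicts the first inequality. If $\omega'\le\omega$, the same argument contradicts the second.

\emph{Step 2: $F$ is $2$-Lipschitz.} The map $G$ is locally Lipschitz and never vanishes. It is smooth outside the null set where $\xi_0=R$ or $\beta(\xi_0)\in\{S_0,\dots,S_d\}$. Off that set, its Jacobian is the sum of two matrices. The first is diagonal, with entries $-\beta''(\xi_0)$ and $c_j=v_j$ for the filled capacities $j$. The second has at most one nonzero row, which belongs to the partly filled capacity $i$ and equals
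\[
-s_i\big(\beta'(\xi_0),\,s_1v_1,\dots,s_{i-1}v_{i-1},\,0,\dots,0\big).
\]
Each matrix has norm at most $\|Gx\|$. Hence $\|F'(x)\|\le\|G'(x)\|/\|Gx\|\le2$ almost everywhere. Since $F$ is locally Lipschitz, it is $2$-Lipschitz.

\emph{Step 3: if $s_j\xi_j\le0$ for some $1\le j\le d$, then $\res_g(x)\ge\frac12$.} We may assume that $\|x\|\le R$. Then $\beta(\xi_0)=\xi_0$ and $\beta'(\xi_0)=1$. Since $c_j\ge2R$, we have $\sum_iv_i=(\xi_0)_+$. If $v_i>0$, then $v_i\le c_i$ gives
\[
s_i\xi_i\le\ln\frac{2R}{v_i}\le\ln(2Rd)+\frac1{dv_i}-1 .
\]
Multiplying by $v_i$, summing, and using the Cauchy--Schwarz inequality, we obtain
\[
-\ip{Gx}{x}=\xi_0+\sum_iv_is_i\xi_i\le1+\ln(2Rd)\sum_iv_i\le\|Gx\|\sqrt{1+d\ln^2(2Rd)} .
\]
By \eqref{dd}, $\ln(2Rd)\le3\ln R$, so the square root is at most $\sqrt{1+9R^2/64}\le R/2$. Thus $\ip{Fx}{x/R}\ge-\frac12$.

If $\|x\|<R$, then $\res_g(x)=\|Fx+x/R\|\ge\ip{Fx+x/R}{Fx}\ge\frac12$. If $\|x\|=R$, then $\partial g(x)=\{\nu x/R:\nu\ge1\}$, and $\|Fx+\nu x/R\|^2\ge1-\nu+\nu^2\ge1$.

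\emph{Step 4: the signs are learned slowly.} If $x\in\R^m$ and $s_j\xi_j\le0$, then $c_j\ge2R>\beta(\xi_0)$. So $v_i=0$ for $i>j$, and $Fx$ is determined by $x$ and $s_1,\dots,s_j$.

Choose the signs independently and uniformly, and fix the random choices of the algorithm. We may assume that it makes exactly $N$ queries $y_1,\dots,y_N$. Let $y_{N+1}$ be its output. Put $J_0=0$, and let $J_k$ be the least $j>J_{k-1}$ such that $j>d$ or $s_j\xi_j(y_k)\le0$.

By induction, the signs with indices at most $J_k$ determine the first $k$ answers, and hence $y_{k+1}$. The indices $J_k$ are found by inspecting the signs in order, so the signs not yet inspected remain independent and uniform. Each newly inspected sign ends the current inspection with probability at least $\frac12$. Therefore $\mathbb E(J_{k+1}-J_k)\le2$, and $\mathbb EJ_{N+1}\le2(N+1)$.

By Step 3, success forces $J_{N+1}>d$. Markov's inequality, averaged over the random choices of the algorithm, gives $\frac12\le2(N+1)/d$.
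\end{proof}

\begin{remark}
For large $L/\mu$ and $m$, the bound has order $\min\{m,(L/\mu)^2/\ln^2(L/\mu)\}$, and it applies to every $\eps<\mu D/4$. Choosing $\mu=5\eps/D$ gives the same expression with $LD/\eps$ in place of $L/\mu$. These instances have $M\le2LD$. So the minimum of the bounds in Theorem \ref{main}(i) and (ii) is optimal up to logarithmic factors, both for convex and for strongly convex $g$.

For monotone $F$, Lemma \ref{energy}(a) with $f=h$, followed by one application of $T_h$, needs only $O(\kappa\Lambda)$ evaluations. In high dimension, this bound is therefore squared when monotonicity is weakened to pseudomonotonicity.
\end{remark}

\section{Conclusions}

A Lipschitz pseudomonotone operator can be combined with any convex term of bounded domain, and the resulting variational inequality can still be solved with polynomially many evaluations. The usual golden ratio iteration does not achieve this, but control of the level of the convex term does. Up to logarithmic factors, the worst-case number of evaluations is $\min\{m,(LD/\eps)^2\}$, and it is $\min\{m,(L/\mu)^2\}$ for a $\mu$-strongly convex term.

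Three questions are not settled here. The first is whether the dimension-free bound of Theorem \ref{main}(ii) holds under (PC) alone, where we have only the bound of Theorem \ref{graal}. The second is whether these rates can be combined with convergence of the whole sequence when there are several solutions. The third is whether $\partial g$ can be replaced by a general maximal monotone operator, which has no level sets to search over.

\end{document}
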